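# A Direct Convergence Proof for Variance-Constrained Actor-Critic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prashanth and Ghavamzadeh proposed actor-critic algorithms that maximize the mean of a discounted return subject to a bound on its variance. Their main convergence theorem says that, for a fixed Lagrange multiplier and a small perturbation size, the policy parameter ends up near the stationary set of the Lagrangian. We give a self-contained proof in discrete time, including the analysis of the critic. It treats the SPSA and smoothed functional algorithms together, uses no differential equation, and needs nothing deeper than martingale convergence. Read literally, the printed theorem is false. We make three corrections and show by counterexamples that none can be dropped.

## 1 Introduction

A policy with a high expected return may still be unacceptable if the return fluctuates widely. One remedy is to maximize the mean of the return while keeping its variance below a threshold $\alpha$. For this problem, Prashanth and Ghavamzadeh [PG] introduced the algorithms RS-SPSA-G and RS-SF-G. A temporal difference (TD) critic estimates the first two moments of the return, both at the current policy and at a random perturbation of size $\beta$. The actor turns these estimates into a projected gradient step on the Lagrangian.

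Their main result on the actor is Theorem 7 of the arXiv version of [PG]. Under assumptions (A1)–(A4), recalled below, it asserts that for every multiplier $\lambda$, every $\varepsilon>0$ and all small enough $\beta$,
$$\theta_n\to\theta^*\in\mathcal Z_\lambda^\varepsilon\quad\text{almost surely}.$$
Here $\mathcal Z_\lambda^\varepsilon$ is the $\varepsilon$-neighborhood of the stationary set. This is the theorem we reprove. We do not address the multiplier recursion, the second-order variants or the average reward algorithm.

**The statement.** Three corrections are needed, and Section 5 gives a counterexample for each.

1. The iterates eventually stay in the neighborhood, but they need not converge to a point.
2. If the stationary values of the Lagrangian fill an interval, an exceptional set must be added to $\mathcal Z_\lambda$. This set is empty for smooth policies, such as the Boltzmann policies used in [PG].
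3. The critic's step sizes need some regularity. We assume bounded variation, which holds for every nonincreasing schedule.

Theorem 3 proves the corrected statement. As in [PG], the policy is only $C^1$, the chain may be periodic, the critic is unprojected, and Gaussian perturbations are not truncated.

**Proof of convergence.** The argument in [PG] invokes the Borkar–Meyn theorem [BM] and the TD theory of [TV] for the critic. It then interpolates the actor's iterates, compares them with a projected ODE, and applies Hirsch's lemma [Hi]. We replace these tools by two elementary observations.

- TD iterates are bounded by a deterministic constant along *every* state sequence. This makes moment estimates unnecessary. It also covers the arbitrarily distant policies that a Gaussian perturbation can produce.
- One inequality for the Moreau envelope handles the projection, the noise and the lack of a Lipschitz gradient together. It shows that an iterate near a nonstationary point falls below a level of the Lagrangian that it can never cross again.

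**Closely related works.**

**(1)** The monograph [PF] develops the framework of [PG], and [SPJ] gives finite-sample bounds for a related mean-variance algorithm. The closest general result is that of Tadić and Doucet [TaD]. They treat biased, unprojected gradient search with a locally Lipschitz gradient, using chain recurrence. For the ODE method with projections, see [BoM].

**(2)** The Moreau envelope inequality is due to Davis and Drusvyatskiy [DD], and Li and Milzarek [LM] use the envelope to prove almost sure convergence. We apply it with a persistent bias and without weak convexity. Using regular values as barriers is classical; see [BLMP] for a recent instance.

**(3)** Lemma 1 is a TD analogue of Meshulam's theorem on products of projections [Me]. Its proof combines telescoping along the trajectory, in the spirit of [SW], with a maximum over subspaces like the one Graf used in scattering theory [Gr]. We do not know an earlier statement of the lemma. The positivity of the TD matrix comes from [TV], and the Poisson equation device from [MP].

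**(4)** The second counterexample builds on Whitney's function [W2]. Hurley [Hu] showed that gradient flows can have nonstationary chain recurrent points. We show that the bias of SPSA can realize such recurrence.

**Organization of the paper.** Sections 2 and 3 give the setting and the algorithms. Section 4 contains the convergence proof. Section 5 contains the counterexamples, which the proof does not use, and Section 6 concludes.

## 2 Preliminaries

Consider a Markov decision process with finitely many states and actions, initial state $x^0$, discount factor $\gamma\in[0,1)$ and bounded, possibly random, rewards. (The second-moment Bellman equation of [PG] presupposes that the state and action determine the reward, which is a special case.) Policies $\mu(\cdot|x;\theta)$ are indexed by $\theta\in\mathbb R^{\kappa_1}$.

**(A1)** *The policy is continuously differentiable in $\theta$.*

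**(A2)** *For every $\theta$, the transition matrix $P=P^\theta$ is irreducible.*

Let $d=d^\theta>0$ be the stationary distribution and put $M=I-P+\mathbf 1\mathbf 1^\top$, so that $d^\top M=\mathbf 1^\top$. For any vectors $\psi$ and $q$,
$$M\psi=q\quad\Longrightarrow\quad \mathbf 1^\top\psi=d^\top q\quad\text{and}\quad q+P\psi-\psi=(d^\top q)\mathbf 1. \tag{1}$$
If $q=0$, then $\psi$ is constant by irreducibility and has sum zero. Hence $M$ is invertible, and $M^{-1}$ and $d$ are as smooth in $\theta$ as the policy.

Throughout, $|\cdot|$ is the Euclidean norm and $C$ is a deterministic constant that may change from line to line.

## 3 Discounted Reward Risk-Sensitive Actor-Critic Algorithms

Write $a_n=\zeta_2(n)>0$ and $b_m=\zeta_3(m)>0$ for the deterministic step sizes of the actor and the critic. Let $\phi_v(x)$ and $\phi_u(x)$ be the feature vectors. We need only the following parts of (A3) and (A4) in [PG].

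**(A3)** $\sum a_n=\sum b_m=\infty$, *while* $\sum a_n^2<\infty$ *and* $\sum b_m^2<\infty$.

**(A4)** *The matrices with rows $\phi_v(x)^\top$ and $\phi_u(x)^\top$ have full column rank.*

The third correction is the following assumption.

**(B)** $\sum|b_{m+1}-b_m|<\infty$.

Thus $\sigma_m:=b_m^2+|b_{m+1}-b_m|$ is summable.

### 3.1 TD-Critic

Along a trajectory $x_0,R_0,x_1,R_1,\dots$ of the policy $\theta$, the critic updates $w_m=(v_m,u_m)$ by
$$
\begin{aligned}
v_{m+1}&=v_m+b_m\big[R_m+\gamma v_m\cdot\phi_v(x_{m+1})-v_m\cdot\phi_v(x_m)\big]\phi_v(x_m),\\
u_{m+1}&=u_m+b_m\big[\widetilde R_m+\gamma^2u_m\cdot\phi_u(x_{m+1})-u_m\cdot\phi_u(x_m)\big]\phi_u(x_m),
\end{aligned}\tag{2}
$$
where $\widetilde R_m=R_m^2+2\gamma R_m\,v_m\cdot\phi_v(x_{m+1})$.

Let $h(x,w)$ be the mean of $(w_{m+1}-w_m)/b_m$ given $x_m=x$ and $w_m=w$. It is affine in $w$, and
$$\sum_xd(x)h(x,w)=\xi-Aw,\qquad A=\begin{pmatrix}A_v&0\\A_{uv}&A_u\end{pmatrix}.$$
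If $(x,x')$ is a stationary transition and $y(x)=v\cdot\phi_v(x)$ with $v\ne0$, then Cauchy–Schwarz and (A4) give
$$v\cdot A_vv=\mathbb E\big[y(x)^2-\gamma y(x)y(x')\big]\ge(1-\gamma)\,\mathbb E\,y(x)^2>0. \tag{3}$$
The same holds for $A_u$, with $\gamma^2$ in place of $\gamma$. So the TD fixed point $\bar w(\theta)=(\bar v,\bar u)=A^{-1}\xi$ exists and is as smooth as the policy. For the given multiplier $\lambda$, define
$$\widehat V=\bar v\cdot\phi_v(x^0),\qquad \widehat U=\bar u\cdot\phi_u(x^0),\qquad f=\widehat L(\cdot,\lambda)=-\widehat V+\lambda(\widehat U-\widehat V^2-\alpha).$$

### 3.2 First-Order Algorithms: RS-SPSA-G and RS-SF-G

Let $\Gamma$ be the projection onto a compact box $\Theta$, and let $\mathcal F_n$ be the history before round $n$. In round $n$, draw $\Delta_n$ independently of $\mathcal F_n$. Its coordinates are independent random signs (SPSA) or independent standard Gaussians (SF). In both cases $\mathbb E\,\Delta_n\Delta_n^\top=I$.

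Run (2) for $m_n$ steps under each of the policies $\theta_n$ and $\theta_n+\beta\Delta_n$. As in the proof in [PG], the lengths $m_n$ are deterministic and tend to infinity. Each run starts from $w_0$; Remark 2 covers warm starts. Let $V_n,U_n$ and $V_n^+,U_n^+$ be the final values of $v\cdot\phi_v(x^0)$ and $u\cdot\phi_u(x^0)$ in the two runs. Since a sign is its own reciprocal, both algorithms read
$$\theta_{n+1}=\Gamma(\theta_n-a_nG_n),\qquad G_n=\frac{\Delta_n}{\beta}\Big[\lambda(U_n^+-U_n)-(1+2\lambda V_n)(V_n^+-V_n)\Big]. \tag{4}$$

## 4 Convergence Analysis

The analysis has two steps. Step 1 shows that the critic is bounded and converges, locally uniformly in the policy. Step 2 deduces the convergence of the actor.

### Step 1: Critic's Convergence

**Lemma 1.** *Assume (A3) and (B). Let $S$ be a finite set of vectors, $\gamma\in[0,1)$ and $B<\infty$. There is a constant that bounds all iterates of*
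$$v_{m+1}=v_m+b_m(r_m+\gamma v_m\cdot\phi_{m+1}-v_m\cdot\phi_m)\phi_m,$$
*for all choices of $\phi_m\in S$, $|r_m|\le B$ and $|v_0|\le B$.*

*Proof.* Let $W$ range over the finitely many subspaces spanned by subsets of $S$, including $\{0\}$. Let $Q_W$ be the orthogonal projection onto $W^\perp$. For a number $K>1$ to be chosen, put
$$\Psi_m(W)=|Q_Wv_m|^2+K^{\dim W}-\gamma b_m(\phi_m\cdot Q_Wv_m)^2,\qquad \Psi_m=\max_W\Psi_m(W).$$
Write $N_m=1+|v_m|^2$, and note that $|v_{m+1}-v_m|\le Cb_m\sqrt{N_m}$. We claim that
$$\Psi_{m+1}\le\Psi_m+C\sigma_mN_m. \tag{5}$$
This suffices. From some fixed index on we have $\Psi_m\ge\Psi_m(\{0\})\ge N_m/2$, so $\Psi_{m+1}\le(1+2C\sigma_m)\Psi_m$, and the product of these factors is finite. The finitely many earlier iterates are uniformly bounded.

The constants in the proof of (5) do not depend on $K$. Let $W$ attain $\Psi_{m+1}$, and put
$$z=\phi_m\cdot Q_Wv_m,\qquad z'=\phi_{m+1}\cdot Q_Wv_m,\qquad p=v_m-Q_Wv_m.$$
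Expanding the square gives
$$|Q_Wv_{m+1}|^2-|Q_Wv_m|^2\le b_m\big[2z(\gamma z'-z)+C|z|(1+|p|)\big]+Cb_m^2N_m.$$
We have $2z(\gamma z'-z)\le\gamma(z'^2-z^2)-2(1-\gamma)z^2$. Meanwhile, the last term of $\Psi_m(W)$ changes by $-\gamma b_m(z'^2-z^2)+O(\sigma_mN_m)$. Adding these,
$$\Psi_{m+1}-\Psi_m\le b_m\big[C|z|(1+|p|)-2(1-\gamma)z^2\big]+C\sigma_mN_m. \tag{6}$$
If $\phi_m\in W$, then $z=0$ and (5) follows.

Suppose instead that $\phi_m\notin W$, and let $k=\dim W$. For every subspace $W'$,
$$\Big|\Psi_{m+1}(W')-|Q_{W'}v_m|^2-K^{\dim W'}\Big|\le e/2,\qquad\text{where } e=C(b_m+b_{m+1})N_m.$$
Comparing the maximizer $W$ with $\{0\}$ and with $W+\mathbb R\phi_m$ therefore gives
$$1+|p|^2\le K^k+e,\qquad \frac{z^2}{|Q_W\phi_m|^2}\ge(K-1)K^k-e.$$
Let $c>0$ be the least nonzero value of $|Q_{W'}\phi|^2$ over all $W'$ and $\phi\in S$. The bracket in (6) is at most
$$C_1(1+|p|^2)-(1-\gamma)z^2\le\big[C_1-(1-\gamma)c(K-1)\big]K^k+Ce$$
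for a constant $C_1$. Choose $K$ so that the coefficient of $K^k$ is negative. Since $b_me\le C\sigma_mN_m$, we obtain (5). ∎

**Theorem 2.** *Assume (A1)–(A4) and (B), and fix $w_0$.*

*(i) The vectors $w_m$ and $\bar w(\theta)$ are bounded by a constant independent of $m$, $\theta$ and the trajectory.*

*(ii) We have $w_m\to\bar w(\theta)$ almost surely. Also $\mathbb E|w_m-\bar w(\theta)|^2\to0$, uniformly over initial states and over $\theta$ in any compact set.*

*Proof.* Lemma 1 bounds $v_m$, and hence $\widetilde R_m$. Applied again with $\gamma^2$, it bounds $u_m$. The bound on $\bar w$ will then follow from (ii).

Fix a compact set of parameters. By (3), for small enough $\nu,c>0$ the inner product $\langle w,w'\rangle=v\cdot v'+\nu\,u\cdot u'$ satisfies $2\langle w,Aw\rangle\ge c\|w\|^2$ on this set. Indeed, the cross term $\nu\,u\cdot A_{uv}v$ is $O(\sqrt\nu)\|w\|^2$. Define
$$q(x,w)=2\langle w-\bar w,h(x,w)\rangle,\qquad \psi(\cdot,w)=M^{-1}q(\cdot,w),$$
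$$S_m=\|w_m-\bar w\|^2+b_m\psi(x_m,w_m).$$
On the bounded range of the iterates, $\psi$ is bounded and Lipschitz in $w$, uniformly over the compact set. Hence, by (1),
$$
\begin{aligned}
\mathbb E[S_{m+1}\mid\text{past}]&\le S_m+b_m(q+P\psi-\psi)(x_m,w_m)+C\sigma_m\\
&\le S_m-cb_m\|w_m-\bar w\|^2+C\sigma_m.
\end{aligned}\tag{7}
$$
Since $S_m=\|w_m-\bar w\|^2+O(b_m)$, we get $\mathbb ES_{m+1}\le(1-cb_m)\mathbb ES_m+C\sigma_m$. So for large $k$ and all $m>k$,
$$\mathbb ES_m\le C\exp\Big(-c\sum_{j=k}^{m-1}b_j\Big)+C\sum_{j\ge k}\sigma_j.$$
Letting $m\to\infty$ and then $k\to\infty$ proves uniform convergence in mean square. By (7), $S_m+C\sum_{j\ge m}\sigma_j$ is a bounded supermartingale. Thus $\|w_m-\bar w\|^2$ converges almost surely, and its limit must be zero. ∎

### Step 2: Analysis of the $\theta$-recursion

For $\theta\in\Theta$, put
$$s(\theta)=\Gamma(\theta-\nabla f(\theta))-\theta,\qquad g=\tfrac12|s|^2,\qquad \mathcal Z_\lambda=\{\theta\in\Theta:g(\theta)=0\}.$$
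The function $g$ is continuous, and the projection inequality gives $\nabla f\cdot s\le-|s|^2$. The compact set $\mathcal Z_\lambda$ is the equilibrium set $\{\check\Gamma(-\nabla f)=0\}$ of [PG]. (The minus sign is missing from the ODE displayed there, but appears in its Lyapunov computation.) The exceptional set is
$$\mathcal E_\lambda=\big\{\theta\in\Theta:[f(\theta)-\delta,f(\theta)]\subset f(\mathcal Z_\lambda)\text{ for some }\delta>0\big\}.$$

**Theorem 3 (Main theorem).** *Assume (A1)–(A4) and (B). For every $\lambda$ and $\varepsilon>0$ there is $\beta_0>0$ such that, for both algorithms and every $\beta\in(0,\beta_0)$, almost surely*
$$\operatorname{dist}(\theta_n,\mathcal Z_\lambda\cup\mathcal E_\lambda)<\varepsilon\quad\text{for all large }n.$$
*In particular, if $f(\mathcal Z_\lambda)$ has empty interior, then almost surely $\theta_n\in\mathcal Z_\lambda^\varepsilon$ for all large $n$.*

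**Remark 1 (Smooth policies).** The last condition holds whenever the policy is $C^{\kappa_1}$. Each point of $\mathcal Z_\lambda$ is a vertex of $\Theta$ or a critical point of $f$ restricted to a relatively open face. By Sard's theorem [Sa], the critical values of a real $C^k$ function on an open subset of $\mathbb R^k$ have measure zero.

We need two lemmas. The first says that $G_n$ estimates the gradient.

**Lemma 4.** *For each $\beta$ we have $\sup_n\mathbb E|G_n|^2<\infty$, and*
$$\mathbb E\big[\,|G_n-\Delta_n\Delta_n^\top\nabla f(\theta_n)|\;\big|\;\mathcal F_n\big]\le\omega(\beta)+\delta_n(\beta).$$
*Both terms on the right are deterministic, $\omega(\beta)\to0$ as $\beta\to0$, and $\delta_n(\beta)\to0$ as $n\to\infty$.*

*Proof.* Theorem 2(i) gives $|G_n|\le C|\Delta_n|/\beta$, which proves the first claim.

Let $\bar G_\beta(\theta_n,\Delta_n)$ be $G_n$ with the critic's outputs replaced by their limits. Then $|G_n-\bar G_\beta|$ is at most $C|\Delta_n|/\beta$ times the sum of the two critic errors. Given $\mathcal F_n$ and $\Delta_n$, Theorem 2 bounds the mean of this sum by a bounded deterministic function of $(n,|\Delta_n|)$ that tends to zero with $n$. Dominated convergence gives the term $\delta_n(\beta)$.

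The function $\widehat V$ is bounded and $C^1$, so $|\widehat V(y)-\widehat V(\theta)|\le C|y-\theta|$ for all $\theta\in\Theta$ and $y\in\mathbb R^{\kappa_1}$. The same holds for $\widehat U$. Therefore
$$\sup_{\theta\in\Theta}\big|\bar G_\beta(\theta,\Delta)-\Delta\Delta^\top\nabla f(\theta)\big|\le C|\Delta|^2.$$
For each $\Delta$, the left side tends to zero with $\beta$, because $\nabla f=\lambda\nabla\widehat U-(1+2\lambda\widehat V)\nabla\widehat V$ and the gradients are uniformly continuous near $\Theta$. Its expectation $\omega(\beta)$ tends to zero by dominated convergence. ∎

Let $L=\max_\Theta|\nabla f|$, $L_1=\kappa_1L+1$ and $T_{k,l}=\sum_{n=k}^{l-1}a_n$.

**Lemma 5.** *Let $\eta>0$. For every small enough $\beta$, almost surely $|\theta_{n+1}-\theta_n|\to0$ and, for all large $k$ and all $l>k$,*
$$|\theta_l-\theta_k|\le\eta+L_1T_{k,l}, \tag{8}$$
$$f(\theta_l)-f(\theta_k)\le\eta+\sum_{n=k}^{l-1}a_n\big(\eta-g(\theta_n)\big). \tag{9}$$

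*Proof.* If $Y_n$ is $\mathcal F_{n+1}$-measurable and bounded in $L^2$, then the martingale $\sum a_n(Y_n-\mathbb E[Y_n|\mathcal F_n])$ converges almost surely. So in a sum $\sum_{n=k}^{l-1}a_nY_n$ we may replace each $Y_n$ by its conditional mean. The error vanishes as $k\to\infty$, uniformly in $l$.

By Lemma 4, $\sum a_n^2|G_n|^2<\infty$ almost surely, and $\mathbb E[|G_n|\mid\mathcal F_n]\le L_1$ for small $\beta$ and large $n$. Since $|\theta_{n+1}-\theta_n|\le a_n|G_n|$, the steps tend to zero and (8) holds.

For (9), take $\tau\in(0,1]$ and consider the Moreau envelope
$$F(\theta)=\min_{y\in\Theta}\Big\{f(y)+\frac{|\theta-y|^2}{2\tau}\Big\},\qquad\theta\in\Theta.$$
Write the lexicographically least minimizer as $\theta-\tau p(\theta)$. Comparison with $y=\theta$ gives $|p|\le2L$ and $0\le f-F\le2L^2\tau$. Comparison with $y=\theta+\tau s\in\Theta$ gives
$$f(\theta-\tau p)\le f(\theta+\tau s)+\tau g.$$
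Expand both sides to first order and use $\nabla f\cdot s\le-2g$. This yields $\nabla f\cdot p\ge g-o(1)$ as $\tau\to0$, uniformly on $\Theta$. Fix $\tau$ so that
$$\nabla f\cdot p\ge g-\eta/2\qquad\text{and}\qquad f-F\le\eta/2.$$

Now use the minimizer for $\theta_n$ as a competitor for $\theta_{n+1}$. Since $\Gamma$ is nonexpansive,
$$F(\theta_{n+1})\le F(\theta_n)-a_nG_n\cdot p(\theta_n)+\frac{a_n^2|G_n|^2}{2\tau}. \tag{10}$$
If $2L\omega(\beta)<\eta/2$, Lemma 4 gives $\mathbb E[G_n\cdot p(\theta_n)|\mathcal F_n]\ge g(\theta_n)-\eta$ for large $n$. Summing (10) and passing to conditional means proves (9). ∎

*Proof of Theorem 3.* The points of $\Theta$ at distance at least $\varepsilon$ from $\mathcal Z_\lambda\cup\mathcal E_\lambda$ form a compact set. So it suffices to give each $z\in\Theta\setminus(\mathcal Z_\lambda\cup\mathcal E_\lambda)$ a neighborhood that, for every small enough $\beta$, is almost surely visited only finitely often.

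Choose $r,c>0$ such that $g\ge2c$ within distance $3r$ of $z$, and put $D=cr/L_1$. Since $z\notin\mathcal E_\lambda$ and $f(\mathcal Z_\lambda)$ is closed, some interval
$$[t,t+2h]\subset(f(z)-D,f(z)),\qquad h>0,$$
misses $f(\mathcal Z_\lambda)$. Choose $0<\eta\le\min(r,c,h)$ such that $f(z)<t+D-\eta$ and $g\ge\eta$ on $\Theta\cap f^{-1}[t,t+2h]$. Then
$$O=\{\theta\in\Theta:|\theta-z|<r,\ \ t+2h<f(\theta)<t+D-\eta\}$$
is a neighborhood of $z$. Apply Lemma 5 with this $\eta$. Suppose that $\theta_k\in O$, with $k$ so large that from time $k$ on, (8) and (9) hold and each step changes $f$ by less than $h$.

*The value falls below $t$.* Since $f$ is bounded and $\sum a_n=\infty$, inequality (9) forces the iterates to leave the ball of radius $3r$ about $z$. At the first exit time $l$, (8) gives $T_{k,l}\ge r/L_1$. Then (9) gives $f(\theta_l)\le f(\theta_k)+\eta-D<t$.

*It never again exceeds $t+2h$.* Otherwise, let $l'>l$ be the first time it does, and let $k'-1$ be the last time before $l'$ at which $f<t$. Then $f(\theta_{k'})<t+h$, and $f(\theta_n)\in[t,t+2h]$ for $k'\le n<l'$. By (9),
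$$h<f(\theta_{l'})-f(\theta_{k'})\le\eta\le h,$$
a contradiction. Hence $O$ is not visited after time $l$. ∎

**Remark 2 (Warm starts).** Theorem 3 also holds if each run starts from the previous round's output. Let $W_n$ stack the two outputs of round $n$, and let $W_n^0$ be what the same trajectories would produce from $w_0$. Since (2) is affine,
$$W_n=W_n^0+J_n\big(W_{n-1}-(w_0,w_0)\big)$$
for a random matrix $J_n$. Apply Theorem 2 to the zero vector and the basis vectors as initial values. This shows that $|J_n|\le C$ and that $\mathbb E[(1+|\Delta_n|)|J_n|\mid\mathcal F_n]\to0$ at a deterministic rate.

The variable $X_n=1+|W_n|^2$ satisfies $X_n\le C+C|J_n|X_{n-1}$. So it is bounded in $L^2$, and $\mathbb E[X_n|\mathcal F_n]\le C+X_{n-1}/2$ from some index $n_0$ on. With $\xi_n=X_n-\mathbb E[X_n|\mathcal F_n]$, this gives $X_n\le C+\sum_{j=0}^{n-n_0}2^{-j}\xi_{n-j}$. The martingales $\sum_na_n\xi_{n-1-j}$ converge, and Doob's inequality bounds their maxima in $L^2$ uniformly in $j$. Hence, almost surely,
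$$\sum_{n=k}^{l-1}a_nX_{n-1}\le CT_{k,l}+o(1).$$
Warm starting changes $G_n$ by at most $C|\Delta_n||J_n|X_{n-1}/\beta$. This adds $o(1)X_{n-1}$ to the bound in Lemma 4, and so adds $o(1)(1+T_{k,l})$ to (8) and (9). The slack in $\eta$ and $L_1$ absorbs it.

## 5 Counterexamples

**Proposition 6.** *For RS-SPSA-G with $\lambda=0$, each of the following occurs under (A1)–(A4).*

*(i) The policy is $C^\infty$ and (B) holds, but for arbitrarily small $\beta$ the sequence $\theta_n$ fails to converge with positive probability.*

*(ii) Assumption (B) holds, but for some $\varepsilon>0$ and arbitrarily small $\beta$, with positive probability $\theta_n\notin\mathcal Z_0^\varepsilon$ infinitely often.*

*(iii) The policy is analytic, (B) fails, and the conclusion of Theorem 3 fails.*

*Proof.* For (i) and (ii), take $\kappa_1=3$, two states, uniformly random transitions, and features equal to the indicator of $x^0$. The actions are $0$ and $1$, and the reward equals the action. The two simulations are independent and start at $x^0$. If action $1$ has probability $q(\theta)\in(0,1)$, then $\widehat V=q/(1-\gamma/2)$. So, up to an increasing affine change that we suppress, $\widehat V=-f$ can be any bounded $C^1$ function $V$. By the proof of Lemma 4,
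$$-\mathbb E[G_n|\mathcal F_n]=D_\beta V(\theta_n)+o(1),\qquad D_\beta V(\theta):=\beta^{-1}\mathbb E[\Delta V(\theta+\beta\Delta)],$$
where the error has a deterministic bound.

*Prescribing the bias.* Let $\ell(\theta)=\theta^{(1)}+2\theta^{(2)}+4\theta^{(3)}$ and $H=\ker\ell$. On the eight sign vectors, $\ell$ takes the distinct values $\pm1,\pm3,\pm5,\pm7$. Let $V_0\in C_c^1(\mathbb R^3)$, and let $X_j$ be smooth, compactly supported vector fields converging uniformly to $\nabla V_0$. Choose $\beta_j>0$ with $\beta_{j+1}\le\beta_j/16$ and $\beta_j\sup|\nabla X_j|\to0$.

Put $Y_j=X_j-D_{\beta_j}V_0$. Uniform continuity of $\nabla V_0$ gives $\sup|Y_j|+\beta_j\sup|\nabla Y_j|\to0$. Take a smooth $\chi$, supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$, and define
$$V=V_0+\sum_{j\ge1}V_j,\qquad V_j(y)=\beta_j\sum_{\delta\in\{\pm1\}^3}\chi\Big(\frac{\ell(y)}{\beta_j}-\ell(\delta)\Big)\,\delta\cdot Y_j(y-\beta_j\delta).$$
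The $V_j$ are supported in the disjoint sets $\{\beta_j/2<|\ell|<8\beta_j\}$, and their $C^1$ norms tend to zero. So $V$ is bounded and $C^1$, with $\nabla V=\nabla V_0$ on $H$. If $|\ell(\theta)|\le\beta_j/4$, then $(V-V_0)(\theta+\beta_j\delta)=\beta_j\,\delta\cdot Y_j(\theta)$. Hence
$$D_{\beta_j}V=X_j\quad\text{on the slab }|\ell|\le\beta_j/4.$$

*Trapping the iterates.* Let $J\subset H$ be a smooth simple closed curve through $\theta_0$, in the interior of $\Theta$. Near $J$, let $\rho$ be the squared distance to $J$, and let $\vartheta$ be the arclength coordinate of the nearest point. Suppose that near $J$,
$$X_j\cdot\nabla\rho\le-c\rho,\qquad X_j\cdot\nabla\vartheta\ge c>0. \tag{11}$$
For example, $k(\vartheta)\nabla\vartheta-\nabla\rho$ satisfies (11) for any smooth positive function $k$ on $J$. We claim that for $\beta=\beta_j$ and any small $r>0$, with positive probability the iterates come within $2r$ of every point of $J$ infinitely often.

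For any $N$, the two simulations coincide in each of the first $N$ rounds with positive probability, and then $\theta_N=\theta_0$. Condition on this event, with $N$ large. Until the iterates leave the tube $\{\rho\le r^2\}$, Taylor's formula gives
$$\rho(\theta_{n+1})-\rho(\theta_n)\le a_n\big(-c\rho(\theta_n)+o(1)+\xi_n\big),$$
$$\vartheta(\theta_{n+1})-\vartheta(\theta_n)\ge a_n\big(c-o(1)+\xi_n'\big).$$
Here $\vartheta$ is lifted to $\mathbb R$, and $\xi_n,\xi'_n$ are bounded martingale differences, set to zero after the exit.

By Kolmogorov's inequality, with probability at least $1/2$ all sums $\sum_{n=k}^la_n\xi_n$ with $k\ge N$ are below $r^2/4$. Single steps change $\rho$ by less than $r^2/4$, and the drift is negative where $\rho\ge r^2/2$. So on this event the iterates never leave the tube. Then $\vartheta(\theta_n)\to\infty$ with vanishing increments, which proves the claim.

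*(i)* Take $V_0=0$, $\beta_j=16^{-j}$ and $X_j=\beta_j^{\,j}X$, where $X$ satisfies (11) for a circle in $H$. Every $C^k$ norm of $V_j$ tends to zero, so $V$ is $C^\infty$. The claim rules out almost sure convergence.

*(ii)* Identify $H$ isometrically with the plane. Join $(-1,0)$ to $(1,0)$ by the lower unit semicircle and by the Koch curve erected above the diameter. The standard parametrization $\kappa:[-1,1]\to H$ of the Koch curve satisfies
$$|t-t'|\le C|\kappa(t)-\kappa(t')|^{\log4/\log3}.$$
On the semicircle, prescribe the value $V_0$ and the gradient $Y$ of the function $x_1/|x|$. At $\kappa(t)$, prescribe $V_0=t$ and $Y=0$. These data agree at the endpoints. On each arc we have, uniformly,
$$V_0(y)-V_0(x)-Y(x)\cdot(y-x)=o(|y-x|).$$
The same holds on their union, because the arcs are separated by a positive angle at the endpoints. Whitney's extension theorem [W1] says that continuous data with this property on a compact set are the values and gradients of a $C^1$ function. After a cutoff, we obtain $V_0\in C_c^1(\mathbb R^3)$.

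Replace the Koch curve by its $j$th polygonal approximation and round the corners. This gives smooth simple closed curves $J_j$ through $\theta_0=(0,-1)$. Orient their unit tangents $T_j$ along $\nabla V_0$ on the semicircle. Since $\nabla V_0$ is tangent to the semicircle and vanishes on the Koch curve,
$$\sup_{J_j}\big|\nabla V_0-|\nabla V_0|T_j\big|\to0.$$
In a thin tube about $J_j$, set $X_j=k_j(\vartheta)\nabla\vartheta-\nabla\rho$, where $k_j>0$ is smooth and within $1/j$ of $|\nabla V_0|$ on $J_j$. Use a cutoff to join this field to a mollification of $\nabla V_0$. If the tubes are thin enough, then $X_j\to\nabla V_0$ uniformly, and (11) holds near $J_j$.

Take $\Theta$ to contain all these curves in its interior. Since $\nabla V(\theta_0)\neq0$, the claim gives (ii) with $\varepsilon=\frac12\operatorname{dist}(\theta_0,\mathcal Z_0)$.

*(iii)* Let two states alternate, starting at $x^0$, with features $1$ and $-1$. Action $1$ pays $1$ at $x^0$ and $2$ at the other state, and action $0$ pays nothing. Action $1$ has probability $q(\theta)=1/(1+e^{-\theta})$, and $\Theta=[0,1]$. Then $\widehat V=-q/(2+2\gamma)$, so $\mathcal Z_0=\{0\}$ and $\mathcal E_0=\emptyset$.

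Take $b_{2m}=4/(m+1)$ and $b_{2m+1}=1/(m+1)$. Two steps of the critic give
$$v_{2m+2}=v_{2m}+\frac{4R_{2m}-R_{2m+1}-5(1+\gamma)v_{2m}}{m+1}+O\Big(\frac{1+|v_{2m}|}{(m+1)^2}\Big).$$
This scalar recursion averages bounded independent terms of mean $2q$. So $v_m$ is bounded and converges in mean square, uniformly in $\theta$, to $2q/(5+5\gamma)$. Step 2 uses only these properties of the critic, so it applies with this increasing function in place of $\widehat V$. For small $\beta$, the iterates therefore end up near $1$. ∎

## 6 Conclusions and Future Work

The convergence of RS-SPSA-G and RS-SF-G for a fixed multiplier follows from three one-step inequalities, (5), (7) and (10), and a level-crossing argument. The counterexamples show that the printed statement cannot be recovered without corrections. They concern SPSA, and we do not know whether the exceptional set is needed for Gaussian perturbations. It would also be useful to find conditions under which the same approach handles a moving multiplier.
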